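\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dec}{dec}

\begin{document}
\title{Space-Optimal Jaccard Hashing for Dynamic Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Min-hashing maps two sets to the same value with probability equal to their Jaccard similarity $S$, but its usual implementation does not survive deletions. Bury, Schwiegelshohn and Sorella gave a locality sensitive hashing (LSH) scheme for dynamic streams over a universe $U$. For accuracy $\eps$, similarity threshold $r$ and failure probability $\delta$, it uses $O(\eps^{-4}\delta^{-5}r^{-2}\log^2|U|)$ bits per set, and its bound on false collisions loses a factor of about $6/\delta$.

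We determine the space needed to obtain collision probability $S\pm\eps\max(S,r)$ over a large universe. A single hash function takes
\[
\Theta\Big(\log\frac1\eps\cdot\log\frac1{\eps r}\cdot\log|U|\Big)
\]
bits. A sketch that, with probability $1-\delta$, supports a whole family with this accuracy takes $\Theta(\eps^{-2}r^{-1}\log\frac1\delta)$ times as much, where the lower bound assumes $\delta\le\eps^2r$. The lower bounds hold for arbitrary streaming algorithms with arbitrary hash values. We also give a scheme with constant update time that improves both the sensitivity and the space of Bury et al., the latter in every parameter.
\end{abstract}

\section{Introduction}

Recommender systems and duplicate detectors look for similar pairs in a large collection of sets. Locality sensitive hashing avoids comparing all pairs: every set receives a few short fingerprints, and only sets with matching fingerprints are compared. For the Jaccard index the standard fingerprint is the min-hash, the first item of the set in a random order of the universe~\cite{BCFM}.

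A min-hash is easy to maintain while a set grows. Once its first item is deleted, however, the algorithm needs a successor that it never stored. Bury, Schwiegelshohn and Sorella~\cite{BSS} showed that polylogarithmic space still suffices for a weaker form of locality sensitivity. We ask how much memory it takes to reproduce the collision probabilities of min-hashing itself, to a prescribed accuracy.

\subsection{Contributions}

The main theorem of~\cite{BSS} gives a sketch with constant update time and
$O(\eps^{-4}\delta^{-5}r_1^{-2}\log^2|U|)$ bits per user. Hash functions are applied to the sketch at query time. With probability $1-\delta$ over the sketch, a pair of similarity at least $r_1$ collides with probability at least $(1-\eps)r_1$, and a pair of similarity at most $r_2$ collides with probability at most roughly $6r_2/\delta$. Throughout the paper, put
\[
k=\frac{\log(1/\delta)}{\eps^2r},\qquad
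\Lambda=\log\frac1\eps\cdot\log\frac1{\eps r}\cdot\log|U|.
\]

Our first result is a hash function with collision probability $S\pm\eps\max(S,r)$ that can be maintained in $O(\Lambda)$ bits (Theorem~\ref{thm:single}). Repeating it gives a sketch of $O(k\Lambda)$ bits in the setting of~\cite{BSS} (Corollary~\ref{cor:repeat}). For fixed accuracy this is $O(\log|U|)$ bits, whereas any method that samples an item of the set needs $\Omega(\log^2|U|)$ bits~\cite{JST,KNPWWY}.

Repetition is slow, so we then give a scheme with constant update time (Theorem~\ref{thm:fast}). For $r=r_1$ and any fixed $\xi>0$ it uses
\[
O\Big(\big(k\log\tfrac1\eps+\delta^{-\xi}\big)\log\tfrac1{\eps r\delta}\,\log|U|\Big)
\]
bits per user, and it replaces $6r_2/\delta$ by $\min\{r_2+\eps r_1,\,2r_2/\delta\}$. It can therefore separate any two thresholds $r_2<r_1$, while the earlier bound requires $r_2<\delta r_1/6$. The space is $O(k\Lambda)$ whenever $\delta\ge(\eps r)^{O(1)}$.

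Our main technical result is that both $\Lambda$ and $k\Lambda$ are optimal up to constant factors, the latter for $\delta\le\eps^2r$ (Theorem~\ref{thm:lower}). This range contains the values $\delta\le n^{-2}$ used to cover all pairs of $n$ users, as soon as $n\ge1/(\eps r)$. The difficulty is that a hash value need not name an item and may be far too short to do so. We show that accurate collision probabilities nevertheless force it to identify an item of a random input set.

\section{Preliminaries}

Each user has a profile $A\subseteq U$, initially empty. An update inserts an absent item or deletes a present one. The Jaccard similarity is $S(A,B)=|A\cap B|/|A\cup B|$, with $S(\emptyset,\emptyset)=1$. We take $\eps,\delta\in(0,1/2]$ and $r\in(0,1]$, and write $\gamma=\eps r$. Logarithms are binary.

A \emph{scheme} draws a seed $\omega$, shared by all users and independent of the streams. Given $\omega$, it deterministically updates one state per user. Its space is the number of bits in a state. At query time a second, independent seed $g$ selects a function $h=h_{\omega,g}$ of the state. For two streams with final profiles $A$ and $B$, let
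\[
P_\omega(A,B)=\Pr_g[h(A)=h(B)].
\]
Despite the notation, a state may depend on the entire stream. The scheme is
\begin{itemize}
\item \emph{$(\eps,r)$-accurate} if $|\E_\omega P_\omega-S|\le\eps\max(S,r)$ for all pairs of streams;
\item \emph{$(\eps,r,\delta)$-accurate} if $\Pr_\omega\big[|P_\omega-S|>\eps\max(S,r)\big]\le\delta$ for all pairs of streams.
\end{itemize}
The first notion is an approximate form of Charikar's definition of LSH~\cite{Cha}. The second lets one sketch serve any number of independently drawn hash functions, as in~\cite{BSS}. A family is \emph{$(r_1,r_2,p_1,p_2)$-sensitive}~\cite{IM} if pairs with $S\ge r_1$ collide with probability at least $p_1$ and pairs with $S\le r_2$ with probability at most $p_2$. Accuracy with $r=r_2$ gives $p_1=(1-\eps)r_1$ and $p_2=(1+\eps)r_2$.

A \emph{$\lambda$-sample} of a set contains each item independently with probability $\lambda$. If $x$ is its indicator vector, the functions $\chi_I=\prod_{j\in I}(x_j-\lambda)/\sqrt{\lambda(1-\lambda)}$ form an orthonormal basis, and we write $\hat f(I)=\E f\chi_I$; see~\cite{OD}. Suppose that $x,x'$ are samples such that the pairs $(x_j,x'_j)$ are independent with correlation coefficients $\rho_j$. Then $\E[\chi_I(x')\mid x]=\chi_I(x)\prod_{j\in I}\rho_j$, each basis being taken at its own density. For equal densities it follows that
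\begin{equation}\label{eq:noise}
\E f(x)f(x')=\sum_I\hat f(I)^2\prod_{j\in I}\rho_j .
\end{equation}

\section{Related Work}

\subsection*{Locality Sensitive Hashing}
The closest work is~\cite{BSS}. We keep its use of geometric sampling levels selected by the cardinality of the profile. Clementi et al.~\cite{CGPS} maintain exact min-hash signatures under deletions, but their algorithm may re-read the current set, which our model does not allow. Broder and Mitzenmacher~\cite{BM} showed that exact sampling schemes for the Jaccard index yield min-wise independent families. Lemma~\ref{lem:decode} is in the same spirit, for approximate collision probabilities and arbitrary hash values.

\subsection*{Profile Sketching}
The similarity of two given profiles can be estimated under deletions~\cite{GGR,BSS}, for instance from $\ell_0$ sketches~\cite{KNW}. Barkay, Porat and Shalem~\cite{BPS} do so by extracting $K$ samples from $O(K\log^2|U|)$ bits with fast updates. An estimator does not by itself give a hash function. A consistent $\ell_0$-sampler~\cite{JST} does, but sampling with failure probability $\eps\ge1/|U|$ takes $\Theta(\log\frac1\eps\log^2|U|)$ bits, by Kapralov et al.~\cite{KNPWWY}. Theorem~\ref{thm:single} shows that their lower bound does not extend to hashing. We do use their idea of deleting recovered items and masking these deletions with random ones (Lemma~\ref{lem:peel}).

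Our algorithms are built from known parts: short fingerprints in place of item names~\cite{LK,KNW}, parity sketches~\cite{MPP}, invertible Bloom lookup tables~\cite{GM}, and hash functions randomized by a table of offsets~\cite{DM}.

\section{Maintaining a Single Hash Function}

We begin with the construction that attains the optimal space.

\begin{theorem}\label{thm:single}
There is an $(\eps,r)$-accurate scheme that uses $O(\Lambda)$ bits per user.
\end{theorem}

\begin{proof}
Let $L=\lceil\log|U|\rceil+1$, $N=\lceil\log(6/\eps)\rceil$, $N'=\lceil\log(48/\gamma)\rceil$ and $M=\lceil16N'^2/\gamma\rceil$. Let
\[
b=\lceil N\log(M+1)+\log(32/\gamma)\rceil=O\big(\log\tfrac1\eps\log\tfrac1\gamma\big).
\]
The seed makes the following independent choices. Each item $j$ gets a level $\ell(j)$, the number of fair coin flips up to the first tail, capped at $L$. It also gets a uniform label $\phi(j)\in[M]$. Each label $y$ gets a uniform string $c_y\in\{0,1\}^b$. Write $c(Y)=\bigoplus_{y\in Y}c_y$.

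For each level $i$ we maintain $Z_i=\bigoplus_{j\in A,\,\ell(j)=i}c_{\phi(j)}$, which takes $Lb=O(\Lambda)$ bits in total. To hash, find the largest $i$ with $Z_i\ne0$, and output $\bot$ if there is none. If $Z_i=c(Y)$ for some $Y\subseteq[M]$ with $|Y|\le N$, take the first such $Y$ and output $(i,0,\min Y)$. Otherwise output $(i,1,Z_i)$.

Let $\Top(A)$ be the set of items of $A$ on its highest occupied level. We claim that
\begin{equation}\label{eq:top}
\Pr[|\Top(A)|>t]\le3\cdot2^{-t}\qquad\text{for all integers }t\ge1.
\end{equation}
Level $L$ holds more than $t$ items with probability at most $1/(t+1)!\le2^{-t}$. For a lower top level to hold exactly $w$ items, the number of items still flipping coins must reach $w$ and drop to zero at its next change. This has probability at most $2^{-w}/(1-2^{-w})\le2^{1-w}$. Summing over $w>t$ gives~\eqref{eq:top}.

Fix $A,B$, and let $Y_A,Y_B$ be the label sets of their tops. Call the seed \emph{regular} if
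\begin{enumerate}
\item both tops have at most $N'$ items;
\item $\phi$ is injective on $\Top(A)\cup\Top(B)$;
\item $c(Y')\ne c(Y)$ whenever $Y'\in\{Y_A,Y_B\}$, $Y\neq Y'$, and either $|Y|\le N$ or $Y\in\{Y_A,Y_B\}$.
\end{enumerate}
The seed is irregular with probability at most $6\cdot2^{-N'}+2N'^2/M+4(M+1)^N2^{-b}\le\gamma/2$. For a regular seed the algorithm finds the top level of each nonempty set, and it decodes the labels there exactly when there are at most $N$ of them. This settles the case where a set is empty.

Otherwise, let the \emph{leader} be the item of $\Top(A\cup B)$ with the smallest label, with ties broken at random. By symmetry it is uniform in $A\cup B$, even given $|\Top(A\cup B)|$. Suppose the seed is regular. If the leader is in $A\cap B$ and $|\Top(A\cup B)|\le N$, both sets output its level and label. Conversely, if the hashes agree, the two tops lie on the same level and either share their smallest label or are equal. In both cases the leader is in $A\cap B$. By~\eqref{eq:top},
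\[
(1-\eps/2)S-\gamma/2\le\Pr[h(A)=h(B)]\le S+\gamma/2.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:repeat}
There is an $(\eps,r,\delta)$-accurate scheme that uses $O(k\Lambda)$ bits per user.
\end{corollary}

\begin{proof}
Run $O(k)$ independent $(\eps/2,r)$-accurate copies and let $g$ pick one uniformly. Then $P_\omega$ is an average of independent indicators, and the Chernoff bound applies.
\end{proof}

\section{An LSH Algorithm with Constant Update Time}

The scheme of Corollary~\ref{cor:repeat} updates every copy and uses a long seed. The following one touches a constant number of words per update, and its seed has a number of words independent of $|U|$. A word has $\Theta(\log\frac{|U|}{\eps r\delta})$ bits.

\begin{theorem}\label{thm:fast}
Fix $\xi\in(0,1]$. There is an $(\eps,r,\delta)$-accurate scheme with worst-case update time $O(1)$ that uses
\[
O\Big(\big(k\log\tfrac1\eps+\delta^{-\xi}\big)\log\tfrac1{\eps r\delta}\,\log|U|\Big)
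\]
bits per user and a shared seed $\omega$ of $O(k^2\delta^{-1}\log^2\frac1\eps)$ words. For $r=r_1>r_2$, each pair of profiles satisfies the conditions of
\[
\big(r_1,\ r_2,\ (1-\eps)r_1,\ \min\{r_2+\eps r_1,\,2r_2/\delta\}\big)\text{-sensitivity}
\]
with probability at least $1-\delta$ over $\omega$.
\end{theorem}

We first analyze an ideal hash function that sees independent samples of the profile. We then show how to maintain the samples.

\subsection{Sensitivity Bounds}

Let $q=\lceil Ck\rceil$ for a large constant $C$, let $m=\lceil4\ln(2/\eps)\rceil q$, and let $L=\lceil\log|U|\rceil$. Each item has a level $\ell(j)\in\{1,\dots,L,\infty\}$, with $\Pr[\ell(j)=i]=2^{-i}$ for $i\le L$. Put $U_i=\{j:\ell(j)=i\}$ and $U_0=U$. Let $i_A$ be the least $i\ge0$ with $|A|2^{-i}\le m$. The \emph{tokens} of $A$ are the pairs $(i,j)$ with $i_A\le i\le L$ and $j\in A\cap U_i$.

The seed $g$ gives every pair $(i,j)$ an independent uniform rank in $[0,1]$. Pairs are ordered by decreasing $i$ and then by increasing rank. A token of $A$ is \emph{active} if its rank is at most $1/q$ or if $i=i_A$. The hash $h(A)$ is the first active token of $A$, or $(i_A,\bot)$ if there is none. The rank threshold prevents the few items on high levels from winning too often.

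Fix $A,B$ with $|A|\ge|B|$, so that $i_A\ge i_B$. We may assume that $V=A\cup B$ is nonempty. Whether the hashes agree depends only on $g$ and on the sample
\[
\Sigma=\{(j,\ell(j)):j\in V,\ \ell(j)\ge i_A\},\qquad\text{for which }\E|\Sigma|\le4m.
\]

\begin{lemma}\label{lem:ideal}
If the levels are independent, then with probability at least $1-0.7\delta$ we have $|\Sigma|\le8m$, $|P_\omega-S|\le\eps\max(S,r)$ and $P_\omega\le2S/\delta$.
\end{lemma}

\begin{proof}
Let $n_i=|V\cap U_i|$. If $i_A\ge1$, then $\E n_{i_A}>m/2$. By the Chernoff bound, except with probability $\delta/10$ we have $|\Sigma|\le8m$ and, if $i_A\ge1$, also $n_{i_A}\ge m/4$. Condition on counts $(n_i)$ with these properties.

Call $(i,j)$ \emph{eligible} if $i_A\le i\le L$, $j\in V\cap U_i$, and either its rank is at most $1/q$ or $i=i_A=i_B$. The first eligible pair is the hash of each of $A,B$ that contains its item. If no pair is eligible, then $i_B<i_A$ and the two hashes have different first components. So a collision occurs exactly when the first eligible pair exists and its item lies in $A\cap B$.

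Let $p_j$ be the probability over $g$ that the first eligible pair has item $j$. Then $P_\omega=\sum_{j\in A\cap B}p_j$, and
\[
1\ge p:=\sum_{j\in V}p_j\ge1-e^{-m/(4q)}\ge1-\eps/2.
\]
A pair with $i\ge1$ is the first eligible one with probability at most $\max(1/q,4/m)=1/q$. The pairs $(0,j)$ all have the same probability. Hence each $p_j$ is a common constant plus a term in $[0,1/q]$ that depends only on $\ell(j)$.

Given the counts, the levels are assigned to $V$ by a uniform permutation. Thus $P_\omega$ is a sum of $|A\cap B|$ draws without replacement from a fixed multiset, and its mean is $pS$. Bernstein's inequality remains valid for such draws~\cite{Hoe}, so
\[
\Pr\big[|P_\omega-pS|>\tfrac\eps2\max(S,r)\big]\le2e^{-\eps^2rq/9}\le\delta/10.
\]
Finally, $\Pr[P_\omega>2S/\delta]\le\delta/2$ by Markov's inequality.
\end{proof}

\subsection{Streaming Implementation}

\subsection*{Generating the Levels}
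Let $R$ be the least power of two with $R\ge640m^2/\delta$. Independently draw pairwise independent functions $\phi:U\to[R]$ and $H:U\to\{0,1\}^L$, and a uniformly random table $T:[R]\to\{0,1\}^L$. We call $\phi(j)$ the label of $j$. Let $\ell(j)$ be the position of the first one in $H(j)\oplus T(\phi(j))$, or $\infty$ if there is none.

\begin{lemma}\label{lem:levels}
The law of $\Sigma$ is within total variation distance $\delta/10$ of its law under independent levels. With probability at least $1-\delta/10$, the items of $\Sigma$ have distinct labels.
\end{lemma}

\begin{proof}
Fix $\phi$ and $H$, and let $\Sigma_y$ be the part of $\Sigma$ with label $y$. Under both laws the parts are independent, and $\Pr[z\in\Sigma_y]$ is the same under both laws for every $z$. We have
\[
\Pr[\Sigma_y=\{z\}]=\Pr[z\in\Sigma_y]-\Pr[z\in\Sigma_y,\ |\Sigma_y|\ge2].
\]
Sum the differences in probability over all nonempty outcomes. This shows that the distance between the two laws of $\Sigma_y$ is at most the sum, over both laws, of $2\,\E[|\Sigma_y|(|\Sigma_y|-1)]$.

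The quantity $\sum_y|\Sigma_y|(|\Sigma_y|-1)$ counts ordered pairs of sampled items with equal labels. Averaged also over $\phi$ and $H$, its expectation is at most $(4m)^2/R\le\delta/40$ under either law, by pairwise independence. Both claims follow.
\end{proof}

\subsection*{Storing the Samples}
Let $N=8m$, $c=6N+\lceil e\delta^{-\xi}\rceil$ and $D=5+\lceil1/\xi\rceil$. For each $i\in\{0,\dots,L\}$ we store the labels of $A\cap U_i$ in a table with $D$ rows of $c$ cells, as in~\cite{GM}. The seed assigns each label an independent uniform cell in every row. A cell holds the number of its labels modulo $N+1$, and their XOR. We also store $|A|$. An update to $j$ changes $D$ cells in table $0$ and, if $\ell(j)\le L$, another $D$ cells in table $\ell(j)$.

To decode a table, we repeatedly read a label from a cell with count one and remove it from all its cells, for at most $N$ steps. At query time we decode tables $i_A,\dots,L$ and apply the ideal hash function with labels in place of items.

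\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Consider a table with at most $N$ labels, all distinct. Decoding fails only if some $w\ge2$ labels occupy at most $w/2$ cells in every row. For given labels and one row this has probability at most $\theta_w=(ew/2c)^{w/2}$. For $2\le w\le N$ we have $\theta_w\le e/c$ and $\binom Nw\theta_w^2\le(e^2N/2c)^w\le1$. So decoding fails with probability at most $N(e/c)^{D-2}$.

By Lemmas~\ref{lem:ideal} and~\ref{lem:levels}, with probability at least $1-0.9\delta$ the sample $\Sigma$ has distinct labels and satisfies the conclusions of Lemma~\ref{lem:ideal}. Then at most $4N$ tables of $A$ and $B$ on levels $i\ge i_A$ are nonempty. All are decoded correctly, except with probability
\[
4N^2(e/c)^{D-2}\le(e/c)^{D-4}\le\delta/10.
\]
The remaining tables of $B$ can only produce values with first component below $i_A$, which never equal $h(A)$. So with probability at least $1-\delta$, the collision probability obeys both bounds of Lemma~\ref{lem:ideal}. These imply accuracy and sensitivity.

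A user stores $(L+1)Dc$ cells of $O(\log R)=O(\log\frac1{\eps r\delta})$ bits. The seed takes $O(DR)$ words, and an update takes $O(D)=O(1)$ word operations.
\end{proof}

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $\eps_0>0$ such that the following holds for $\eps\le\eps_0$ and $r\le1/2$, regardless of running time and seed length.
\begin{enumerate}
\item If $|U|\ge(\eps r)^{-14}$, every $(\eps,r)$-accurate scheme uses $\Omega(\Lambda)$ bits per user.
\item If $\delta\le\eps^2r$ and $|U|\ge k^{14}$, every $(\eps,r,\delta)$-accurate scheme uses $\Omega(k\Lambda)$ bits per user.
\end{enumerate}
\end{theorem}

Each factor has its own step in the proof. A hash value reveals an item of a sparse random set, which is worth $\Omega(\log\frac1\gamma)$ bits. Deleting revealed items yields $\Omega(\log\frac1\eps)$ items from each hash function. In case 2, varying $g$ multiplies this number by $\Omega(k)$. Finally, all of this happens at $\Omega(\log|U|)$ scales.

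In both cases, every pair of streams satisfies
\begin{equation}\label{eq:avg}
\big|\Pr_{\omega,g}[h(A)=h(B)]-S\big|\le\eps S+2\gamma.
\end{equation}
From now on $h(A)$ is the hash after inserting the items of $A$ in increasing order. Terms $o(1)$ tend to zero with $\eps$, uniformly in the other parameters.

Call $W\subseteq U$ \emph{large} if $|W|\ge\sqrt{|U|}/2$. A sample of a large set with density at least $\gamma^2$ has size within a factor $1\pm\gamma$ of its mean, except with probability $2e^{-\gamma^4|W|/3}$. This is less than $\gamma^{10}$, and in case 2 also less than $\delta/2$. We use this fact to evaluate similarities of random sets, and absorb the exceptional probability in the error terms.

\subsection{From Hash Values to Items}

The first lemma combines the linearity test of Blum, Luby and Rubinfeld with a noise test, as is standard in dictatorship testing~\cite{BLR,OD}.

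\begin{lemma}\label{lem:dictator}
Let $Q\subseteq U$ with $|Q|\ge1/\eps$, and let $D$ be a $\frac12$-sample of $Q$. For each $h$ one can choose $j(Q)\in Q$ such that
\[
\err(Q):=\Pr_D\big[\mathbf 1\{h(D)=h(Q)\}\ne\mathbf 1\{j(Q)\in D\}\big]
\]
satisfies $\E_h\err(Q)=O(\eps)$.
\end{lemma}

\begin{proof}
For disjoint nonempty $A,B$ we have $S(A,B)=0$ and $S(A,A\cup B)+S(B,A\cup B)=1$. By~\eqref{eq:avg}, with probability $1-O(\eps)$ the values $h(A),h(B)$ differ and $h(A\cup B)$ is one of them.

Suppose $D,D'$ cut $Q$ into four nonempty atoms. With probability $1-O(\eps)$ the above holds for all disjoint nonempty unions of atoms. Then exactly one atom has hash $h(Q)$, and a nonempty union has this hash exactly when it contains that atom. Put $F(D)=-1$ if $h(D)=h(Q)$ and $F(D)=1$ otherwise. We conclude that $F(D)F(D')=F(D\triangle D')$ with probability $1-O(\eps)$.

Expand $F$ in the characters $(-1)^{|I\cap D|}$. We apply the identity to two random pairs of $\frac12$-samples, each of which has an empty atom with probability $O(\eps)$. Independent $D,D'$ give $\E_h\sum_I\hat F(I)^3\ge1-O(\eps)$. If $D,D'$ have correlation $-\frac12$ in every coordinate, then $D\triangle D'$ is a $\frac34$-sample, and~\eqref{eq:noise} and~\eqref{eq:avg} give
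\[
\E_h\sum_I(-\tfrac12)^{|I|}\hat F(I)^2\le-\tfrac12+O(\eps).
\]
With $\tau=\sum_{|I|\ne1}\hat F(I)^2$, the sum on the left is at least $-\frac12+\frac38\tau$. Hence $\E_h\tau=O(\eps)$. Let $j(Q)$ maximize $\hat F(\{j\})$. Then
\[
\sum_I\hat F(I)^3\le\hat F(\{j(Q)\})+2\tau=1-2\err(Q)+2\tau,
\]
and taking expectations proves the lemma.
\end{proof}

The item $j(Q)$ depends on all of $Q$. The next lemma finds an item from the hash value alone. Set $\alpha=\eps^{1/8}r$.

\begin{lemma}\label{lem:decode}
Let $W$ be large. There is a map $\dec$ from hash values to $W\cup\{\bot\}$, determined by $h$ and an independent random partition of $W$, that takes each value in $W$ at most once and has the following property. Let $\eps^{1/8}\alpha\le\lambda'\le\lambda\le\alpha$, let $A$ be a $\lambda$-sample of $W$, and let $A'$ be a $(\lambda'/\lambda)$-sample of $A$. Then $z=\dec\circ h$ satisfies
\[
\Pr[z(A)\notin A]=O(\eps^{1/8}),\qquad
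\Pr[z(A)\in A',\ z(A')\ne z(A)]=O(\eps^{1/8}).
\]
\end{lemma}

\begin{proof}
Let $K=\lceil\eps^{-1/4}/\alpha\rceil$, so that $\eps^{-1/8}\le K\lambda\le2\eps^{-1/4}$ and $K\gamma=O(\eps^{5/8})$. Assign the items of $W$ independently and uniformly to parts $Q_1,\dots,Q_K$, and put $v_i=h(Q_i)$. Call $i$ \emph{good} if $|Q_i|\ge1/\eps$, $\err(Q_i)\le1/8$, and no other part has hash $v_i$. Set $\dec(v_i)=j(Q_i)$ for good $i$, and $\dec=\bot$ elsewhere.

We first show that $z(A)$ is rarely $\bot$. Let $\mu(v)=\Pr_A[h(A)=v]$. Up to a negligible probability, $S(A,Q_i)\ge(1-2\gamma)\frac{\lambda/K}{\lambda+1/K}$. So~\eqref{eq:avg} gives
\[
\E\sum_i\mu(v_i)\ge1-O\big(\eps+1/(K\lambda)+K\gamma\big)=1-O(\eps^{1/8}).
\]
Let $n_v$ count the indices that are not good and have $v_i=v$. By Lemma~\ref{lem:dictator}, and by~\eqref{eq:avg} for pairs of parts,
\[
\E\sum_vn_v^2=O(K\eps+K^2\gamma)=O(K\eps^{5/8}).
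\]
Applying~\eqref{eq:avg} to two independent $\lambda$-samples gives $\E\sum_v\mu(v)^2=O(\lambda)$. By Cauchy--Schwarz, $\E\sum_vn_v\mu(v)=O(\eps^{3/16})$. Good indices have distinct hashes, so $\Pr[z(A)=\bot]=O(\eps^{1/8})$.

Next we bound the probability of decoding an item outside $A$. Let $D_i$ be a $\frac1{2(1-\lambda)}$-sample of $Q_i\setminus A$. On its own, $D_i$ is a $\frac12$-sample of $Q_i$, and its squared correlation with $A$ in each coordinate is $\lambda/(1-\lambda)\le2\lambda$. Fix $h$, the partition and a good $i$. Let $b(A)$ be the probability, given $A$, that $D_i$ lies in the error event defining $\err(Q_i)$. Then $\E b=\err(Q_i)\le1/8$, and the Fourier expansion gives $\mathbf{Var}\,b\le2\lambda\err(Q_i)$. By Chebyshev's inequality,
\[
\Pr_A[b(A)>1/4]\le128\lambda\err(Q_i).
\]
If $b(A)\le1/4$ and $j(Q_i)\notin A$, then $D_i$ contains $j(Q_i)$ with probability at least $1/2$, so $h(D_i)=v_i$ with probability at least $1/4$. Averaging over $h$ and the partition, and using that $A$ and $D_i$ are disjoint, we get
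\[
\Pr[i\text{ good},\ h(A)=v_i,\ j(Q_i)\notin A]\le O(\lambda\eps)+4\Pr[h(A)=h(D_i)]=O(\lambda\eps+\gamma).
\]
The sum over $i$ is $O(\eps^{5/8})$, which proves the first claim.

The event $z(A)\in A'$ has probability at most $\lambda'/\lambda$. It contains the event that $h(A)=h(A')$ and $z(A')\in A'$, on which $z(A')=z(A)$. By~\eqref{eq:avg} and the first claim, the latter event has probability at least $\lambda'/\lambda-O(\eps^{1/8})$. Subtracting proves the second claim.
\end{proof}

\subsection{Recovering Items by Deletion}

Let $X$ be an $\alpha$-sample of $U$ with indicator vector $x$, and let $\sigma$ be the state after inserting $X$ in increasing order. For $R\subseteq X$, let $\tilde h(R)$ be the hash obtained from $\sigma$ by deleting $X\setminus R$ in increasing order. Put $u=\lfloor\frac1{20}\ln\frac1\eps\rfloor$. Independently of $X$ and the seeds, let $W_0=U$ and let $W_{t+1}$ be an $e^{-1/u}$-sample of $W_t$. Define
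\[
Y_t=(W_0,\dots,W_t,\ X\setminus W_t).
\]

Until the final proof, fix $t\ge u$ and condition on a large value $W$ of $W_{t-u}$. Write $V_s=W_{t-u+s}$. Take $\dec$ and $z$ from Lemma~\ref{lem:decode} for this $W$, and regard the partition as part of $g$. Starting from $R_0=X\cap W$, perform the rounds
\[
y_s=\dec(\tilde h(R_s)),\qquad R_{s+1}=(R_s\setminus\{y_s\})\cap V_{s+1}\qquad(0\le s<u).
\]
If $y_i\in R_i$ for all $i<s$, then $X\setminus R_s=(X\setminus V_s)\cup\{y_0,\dots,y_{s-1}\}$. Let $\mathcal L$ be the set of items obtained when each round deletes this last expression instead of $X\setminus R_s$, with the scheme extended arbitrarily to illegal deletions. Then $|\mathcal L|\le u$, and $\mathcal L$ is a function of $(\sigma,Y_t,\omega,g)$. It equals $\{y_0,\dots,y_{u-1}\}$ whenever $y_s\in R_s$ for all $s$.

To describe $\mathcal L$ we use a test set. Let $Z$ be an independent $(30/u)$-sample of $W$, and put $B=X\cap W_t\cap Z$. This is a $\beta$-sample of $W$, where
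\[
\beta=\frac{30\alpha}{eu}\in[\eps^{1/8}\alpha,\alpha].
\]

\begin{lemma}\label{lem:peel}
$\Pr[z(B)\in\mathcal L\cap B]\ge0.99$.
\end{lemma}

\begin{proof}
Fix $X,\omega,g$, and generate the sets $V_s$ with one independent coin per item and round. Once an item $y_i\in R_i$ is removed, the process never inspects its coins again. So, given the first $s$ rounds, these items lie outside $V_s$ independently, with probabilities $1-e^{-(s-i)/u}$. If they all do, then $R_s=X\cap V_s$. Since
\[
-\sum_{a\ge1}\ln(1-e^{-a/u})=\sum_{l\ge1}\frac1{l(e^{l/u}-1)}\le\frac{\pi^2u}6\le2u,
\]
every set $R$ satisfies $\Pr[R_s=R]\le e^{2u}\Pr[X\cap V_s=R]$. Moreover, $B\cap R_s$ is a fresh sample of $R_s$, at the same rate at which $B$ is a sample of $X\cap V_s$. Thus the law of $(R_s,B\cap R_s)$ is pointwise at most $e^{2u}$ times the law of $(X\cap V_s,B)$.

Call a pair $(R,R')$ \emph{faulty} if $\tilde h(R)\ne h(R)$, or $z(R)\notin R$, or both $z(R)\in R'$ and $z(R')\ne z(R)$. Now average over $X,\omega,g$. By~\eqref{eq:avg} with $S=1$ and Lemma~\ref{lem:decode}, the pair $(X\cap V_s,B)$ is faulty with probability $O(\eps^{1/8})$. Hence some pair $(R_s,B\cap R_s)$ is faulty with probability $O(ue^{2u}\eps^{1/8})=o(1)$.

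Given a run with $y_s\in R_s$ for all $s$, the items $y_s$ lie in $B$ independently, each with probability at least $30/(eu)$. They all miss $B$ with probability at most $e^{-11}$. So with probability at least $0.99$ no pair is faulty and some $y_s$ lies in $B$. For the first such $s$ we have $B\subseteq R_s$, and therefore $z(B)=z(R_s)=y_s\in\mathcal L\cap B$.
\end{proof}

For fixed $\omega,g$ and $j\in W$, define
\[
a_j=\Pr[z(B)=j\mid j\in B],\quad
\pi_j=\Pr[j\in\mathcal L\mid j\in X\cap W_t],\quad
\nu_j=\Pr[j\in\mathcal L\mid j\in W_t].
\]
Call $j$ \emph{exposed} if $a_j\ge0.1$, $\pi_j\ge0.05$, $\nu_j\le\sqrt\alpha$ and $\Pr[z(B)=j]\le0.01$. Let $G_{\omega,g}$ be the set of exposed items.

\begin{lemma}\label{lem:exposed}
We always have $\beta|G_{\omega,g}|\le10$, and $\E_{\omega,g}\,\beta|G_{\omega,g}|\ge1/4$.
\end{lemma}

\begin{proof}
The first claim follows from $\beta\sum_ja_j\le1$.

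Let $B'$ be a $\beta$-sample that has correlation $\rho=1/20$ with $B$ in every coordinate. Then $\Pr[j\in B\cap B']=\beta\rho'$, where $\rho'=\rho+(1-\rho)\beta=\rho+o(1)$, and $S(B,B')$ is concentrated around $\rho'/(2-\rho')\ge\rho/2$. Given $j\in B\cap B'$, equation~\eqref{eq:noise} for the other coordinates shows that $z(B)=z(B')=j$ has probability at most $a_j^2+\rho a_j$. Together with~\eqref{eq:avg} and Lemma~\ref{lem:decode}, this gives
\[
\rho/2-o(1)\le\Pr[z(B)=z(B')\in B\cap B']\le\rho'\Big(\E\,\beta\sum_ja_j^2+\rho\Big).
\]
So $\E\,\beta\sum_ja_j^2\ge0.4$, and hence $\E\,\beta\sum_{j:\,a_j\ge0.1}a_j\ge0.3$.

We remove from this sum the items that violate one of the other conditions. Since $\mathcal L$ does not depend on $Z$, we have $\pi_j=\Pr[j\in\mathcal L\mid j\in B]$. Lemma~\ref{lem:peel} therefore gives $\E\,\beta\sum_j(a_j-\min(a_j,\pi_j))\le0.01$. So the items with $a_j\ge0.1$ and $\pi_j<0.05$ contribute at most $0.02$. Since $\sum_j\nu_j\le eu$, the items with $\nu_j>\sqrt\alpha$ contribute at most $\beta eu/\sqrt\alpha=30\sqrt\alpha$. The at most $100$ items with $\Pr[z(B)=j]>0.01$ contribute at most $100\beta$. What remains is at least $0.28-o(1)$, and $a_j\le1$.
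\end{proof}

\subsection{Different Hash Functions Expose Different Items}

Let $T_\omega=\bigcup_gG_{\omega,g}$. Put $\kappa=1$ in case 1 and $\kappa=k$ in case 2. The idea of the next lemma is that, if $T_\omega$ were small, a barely detectable change of the input distribution on $T_\omega$ would move $P_\omega$ by more than the permitted error.

\begin{lemma}\label{lem:spread}
$\E_\omega|T_\omega|=\Omega(\kappa/\beta)$.
\end{lemma}

\begin{proof}
Case 1 follows from Lemma~\ref{lem:exposed}, so consider case 2. Let $\mathcal D_0$ be the law of two $\beta$-samples of $W$ with correlation $r$ in every coordinate. Put $r'=r+(1-r)\beta$ and $S_0=r'/(2-r')\le2r$. Except with probability $\delta$, the similarity of the two samples is within $3\gamma$ of $S_0$, and thus at most $3r$. So the set $\mathcal F_\omega$ of pairs with $|P_\omega-S_0|>6\gamma$ satisfies $\E_\omega\mathcal D_0(\mathcal F_\omega)\le2\delta$.

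By Lemma~\ref{lem:exposed}, $\beta\,\E_g|G_{\omega,g}|\ge1/8$ with probability at least $1/80$. By Markov's inequality, with probability at least $1/160$ this holds together with $\mathcal D_0(\mathcal F_\omega)\le320\delta$. Fix such an $\omega$ and let $C=10^6$. It suffices to derive a contradiction from
\begin{equation}\label{eq:small}
|T_\omega|\le\frac{\ln(1/\delta)}{32C^2\eps^2r\beta}.
\end{equation}

Obtain $\mathcal D_1$ from $\mathcal D_0$ by lowering the correlation to $(1-C\eps)r$ on $T_\omega$. Let $f_{g,v}$ be the indicator that $h_{\omega,g}$ takes the value $v$, and put $w_I=\E_g\sum_v\hat f_{g,v}(I)^2\ge0$. By~\eqref{eq:noise}, the mean of $P_\omega$ under correlations $(\rho_j)$ is $\sum_Iw_I\prod_{j\in I}\rho_j$. If $j\in G_{\omega,g}$, the unique $v$ with $\dec(v)=j$ has
\[
\hat f_{g,v}(\{j\})=\sqrt{\tfrac\beta{1-\beta}}\,\big(a_j-\Pr[z(B)=j]\big)\ge0.09\sqrt\beta.
\]
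Hence $\sum_{j\in T_\omega}w_{\{j\}}\ge0.09^2/8\ge10^{-3}$. No term of the expansion grows when the correlations are lowered, so
\begin{equation}\label{eq:shift}
\E_{\mathcal D_0}P_\omega-\E_{\mathcal D_1}P_\omega\ge10^{-3}C\eps r=1000\gamma.
\end{equation}

In a coordinate of $T_\omega$, each of the four outcomes has $\mathcal D_0$-probability at least $r\beta(1-\beta)$, and this probability changes by $C\eps r\beta(1-\beta)$. The likelihood ratio $1+\zeta$ of the coordinate therefore has $\E\zeta=0$, $|\zeta|\le C\eps\le1$ and $\E\zeta^2\le4C^2\eps^2r\beta$ under $\mathcal D_0$. It follows that $\E(1+\zeta)^3\le\exp(16C^2\eps^2r\beta)$. By~\eqref{eq:small}, the full likelihood ratio has third moment at most $\delta^{-1/2}$. H\"older's inequality gives
\[
\mathcal D_1(\mathcal F_\omega)\le(320\delta)^{2/3}\delta^{-1/6}\le47\sqrt\delta\le47\eps.
\]
Consequently,
\[
\E_{\mathcal D_1}P_\omega\ge S_0-6\gamma-47\eps S_0\ge S_0-100\gamma,\qquad
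\E_{\mathcal D_0}P_\omega\le S_0+6\gamma+320\delta\le S_0+326\gamma.
\]
This contradicts~\eqref{eq:shift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $u\le t\le u+\frac u2\ln|U|$. Then $\E|W_{t-u}|\ge\sqrt{|U|}$, so $W_{t-u}$ is large with probability at least $1/2$. Fix a large value of it, a seed $\omega$, an item $j\in T_\omega$, and a $g$ that exposes $j$. Condition also on $j\in W_t$, which has probability $1/e$.

Now $x_j$ is independent of $Y_t$ and has mean $\alpha$, while $\mathbf 1\{j\in\mathcal L\}$ is a function of $(\sigma,Y_t)$. Writing $\mathrm{KL}$ for binary relative entropy, data processing gives
\[
I(\sigma;x_j\mid Y_t)=I(\sigma,Y_t;x_j)\ge\alpha\,\mathrm{KL}(\pi_j\|\nu_j)
\ge\alpha\Big(\pi_j\log\frac1{\nu_j}-1\Big)=\Omega\Big(\alpha\log\frac1\gamma\Big).
\]
Both $W_{t-u}$ and $W_t$ are functions of $Y_t$. Removing the conditioning, summing over $j$, and using Lemma~\ref{lem:spread} with $\alpha/\beta=\Theta(u)$, we obtain
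\[
\sum_{j\in U}I(\sigma;x_j\mid Y_t,\omega)=\Omega\Big(\kappa u\log\frac1\gamma\Big).
\]
Given $(Y_t,\omega)$, the bits $x_j$ with $j\notin W_t$ are known and the others are independent. Passing to $Y_{t+1}$ reveals each of the latter with probability $1-e^{-1/u}$, independently of $(X,\sigma)$. Mutual information is superadditive over independent variables, so
\[
I(\sigma;Y_{t+1}\mid Y_t,\omega)\ge(1-e^{-1/u})\sum_{j\in U}I(\sigma;x_j\mid Y_t,\omega)=\Omega\Big(\kappa\log\frac1\gamma\Big).
\]
Since $Y_{t+1}$ determines $Y_t$, the chain rule shows that the left-hand sides sum to at most $H(\sigma\mid\omega)$, which is at most the space of the scheme. There are $\Omega(u\log|U|)$ values of $t$, and $u=\Omega(\log\frac1\eps)$. The space is therefore $\Omega(\kappa\Lambda)$.
\end{proof}

\section{Conclusion}

Over a large universe, reproducing the collision probabilities of min-hashing under deletions costs $\Theta(\Lambda)$ bits for one hash function. For $\delta\le\eps^2r$, a reusable sketch costs $\Theta(k\Lambda)$ bits, and constant update time is possible within this space if also $\delta\ge(\eps r)^{O(1)}$.

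Three questions remain. We have not shown that $k\Lambda$ is necessary for $\delta>\eps^2r$. We do not know whether constant update time is compatible with optimal space for very small $\delta$. Finally, our lower bounds use accuracy at many similarities, so a scheme that is only sensitive at one pair of thresholds might need less space.

\end{document}
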